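\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Sharp Tail Bounds for Cauchy Convolution\\[4pt] Processes at Arbitrarily Many Sites}
\vskip 6mm
Claude. Autonomous unpublished manuscript
\vskip 8mm
{\large\bf Abstract}
\end{center}

Krupskii and Huser derived the stable tail dependence function of a Cauchy convolution process for a fixed kernel and a fixed finite set of sites. We determine how far the probability of an exceedance can be from this limit when the kernel, the sites and the thresholds are arbitrary. Suppose that the stable tail dependence function predicts the value $\varepsilon$. We show that, as $\varepsilon\to0$ and uniformly in the number of sites $d$, the largest possible true probability is equivalent to the probability that a Landau variable exceeds $1/\varepsilon-\log\{(2e/\pi)\log d\}$. Our bounds are non-asymptotic, and they are sharp even among stationary indicator kernels. They imply that the copula of the maxima of $n$ replicates approaches its extreme-value limit uniformly over kernels and sites if and only if $\log\log d=o(n)$. If in addition $d\geq n$, the largest error is equivalent to $4e^{-2}\log(n\log d)/n$. We obtain the corresponding thresholds, with exact constants, for symmetric stable noise of index $\alpha\in(1,2)$, and show that there is no threshold for $\alpha<1$. For Cauchy noise and the usual parametric kernels, we prove error bounds that do not depend on the number or the positions of the sites.

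\medskip\noindent
{\bf Keywords:} Block maxima; High dimension; Kernel convolution process; Landau distribution; Stable process; Stable tail dependence function

\section{Introduction}\label{sec:intro}

Regional risk assessment often comes down to the probability that a spatial process exceeds a local threshold somewhere on a grid. This probability is commonly computed from an extreme-value model, which is justified by letting the thresholds grow while the grid stays fixed. In practice the thresholds are moderate and the number of grid cells is very large. It is therefore important to know how the accuracy of the limit depends on both quantities at once.

\citet{KH} proposed to model spatial tail dependence by the process
\begin{equation}\label{eq:model}
Z(\bs)=\int_{\R^q}k(\bs,\bs^*)W(\dd\bs^*),\qquad \bs\in\R^q,
\end{equation}
where $k$ is a nonnegative kernel and $W$ is Cauchy noise. Let $C$ be the copula of the process at sites $\bs_1,\ldots,\bs_d$. For $\bw\in[0,1]^d$, let
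$$p(\bw)=1-C(1-w_1,\ldots,1-w_d)$$
be the probability that $Z(\bs_j)$ exceeds its $(1-w_j)$-quantile for at least one $j$. Their main result (their Proposition~1, stated for $q=2$ and bounded integrable kernels) is
\begin{equation}\label{eq:KH}
\lim_{n\to\infty}n\,p(\bw/n)=\ell(\bw):=\int_{\R^q}\max_{j=1,\ldots,d}w_j\zeta_j(\bs^*)\,\dd\bs^*,
\end{equation}
where $\zeta_j$ is $k(\bs_j,\cdot)$ normalized to integrate to one. The kernel, the sites and $\bw$ are fixed in \eqref{eq:KH}. The error terms in its proof grow linearly in $d$ and depend on the kernel.

For a fixed model, limits of this type are known in great generality. See \citet{AG} and \citet[Section~4.4]{ST} for stable vectors, \citet{RS93} for infinitely divisible processes, and \citet{Fasen} and \citet{RNS} for moving averages with regularly varying noise. \citet{Smo} gave higher-order expansions for smooth homogeneous functionals of a fixed stable vector, a class that does not contain the maximum. None of these statements is uniform in the model. In recent work on inference for tail dependence in high dimensions \citep{BCEV}, the difference between $n\,p(\bw/n)$ and $\ell(\bw)$ enters as a bias that has to be controlled separately.

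The closest uniform results concern orders of magnitude. \citet{Marcus} showed that the maximum of $d$ jointly symmetric $\alpha$-stable variables exceeds the scale of the largest jump by a factor of order at most $1$, $\log\log d$ or $(\log d)^{1-1/\alpha}$, according to whether $\alpha<1$, $\alpha=1$ or $\alpha>1$; see also \citet{MP} and \citet{RoyS}. \citet{HM} bounded, up to constant factors, the deviations of Lipschitz functions of stable vectors from their medians. These results indicate the scale of $d$ at which \eqref{eq:KH} may fail. They do not give the point at which it fails or the ratio $p(\bw)/\ell(\bw)$.

In this paper, we replace \eqref{eq:KH} by bounds that hold at finite levels for all kernels and all $d$, and we show that the upper bound is asymptotically attained. Let $P_d(\varepsilon)$ be the supremum of $p(\bw)$ over all kernels, all sets of $d$ sites and all $\bw$ with $\ell(\bw)=\varepsilon$. For Cauchy noise, our results imply that
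\begin{equation}\label{eq:intro}
P_d(\varepsilon)\sim\Pr\left\{S>\frac1\varepsilon-\log\left(\frac{2e}{\pi}\log d\right)\right\},\qquad\varepsilon\to0,\quad\text{uniformly in }d\geq2,
\end{equation}
where $S$ has the Landau distribution. The error bound is precise enough to give the full second-order term of $P_d(\varepsilon)$ in high dimensions, and the exact worst-case rate of convergence for block maxima. We treat symmetric stable noise of every index together. The orders $\log\log d$ and $(\log d)^{1-1/\alpha}$ are those of Marcus. To our knowledge, the exact constants, the extremal distribution and the estimate at all levels are new.

The proofs use several known devices: the series representation of \citet{LWZ}, the replacement of Poisson arrival times by their means as in \citet{MP}, the splitting of a random sign series into a head and a tail as in \citet{MS}, and exponential tilting, which \citet{GS} used for a closely related series with a doubly exponential tail. We combine them with a coupling under which the maximum is at most a totally skewed stable variable, plus a constant, plus a small error. The error does not involve the largest jumps, so it stays negligible far into the tail.

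Section~\ref{sec:main} states the bounds, derives their consequences for block maxima, and treats particular kernels. Section~\ref{sec:conc} lists some open points. The Appendix contains the proofs.

\section{Tail dependence at finite levels}\label{sec:main}

\subsection{Stable convolution processes and their extreme-value limits}

Fix $\alpha\in(0,2)$ and write $\beta=1/\alpha$. In \eqref{eq:model}, let $W$ be an independently scattered symmetric $\alpha$-stable random measure with L\'evy measure $\alpha|y|^{-1-\alpha}\dd y$ per unit volume. The case $\alpha=1$ is Cauchy noise with scale $\pi$ per unit volume; the scale does not affect the copula. A \emph{kernel} is any measurable function $k\geq0$ with $0<\int k(\bs,\bs^*)^\alpha\dd\bs^*<\infty$ for all $\bs$. It need not be bounded or stationary. We define $\ell$ by the integral in \eqref{eq:KH}, with
$$\zeta_j=\frac{k(\bs_j,\cdot)^\alpha}{\int_{\R^q}k(\bs_j,\bs^*)^\alpha\,\dd\bs^*}.$$
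The function $\ell$ is nondecreasing, homogeneous of order one, and satisfies $\ell(\bw)\geq\max_jw_j$. Its extreme-value copula is $C_{\rm EV}(\bu)=\exp\{-\ell(-\log\bu)\}$, where operations on vectors are componentwise. We define $P_d(\varepsilon)$ as in the Introduction, for $0<\varepsilon\leq1/4$.

Throughout, $A$ denotes a positive constant that depends only on $\alpha$ and may change from one occurrence to the next, and $\gamma$ is Euler's constant.

For $\alpha\in[1,2)$, let $S$ be the totally skewed stable variable with Laplace transform
\begin{equation}\label{eq:S}
\E\,e^{-\lambda S}=\begin{cases}\exp(\lambda\log\lambda),&\alpha=1,\\ \exp\{-\Gamma(1-\alpha)\lambda^\alpha\},&1<\alpha<2,\end{cases}\qquad\lambda>0,
\end{equation}
and let $\Hb(x)=\Pr(S>x)$. For $\alpha=1$, this is the distribution of \citet{Landau}. Finally, let $J=\int_0^\infty v^{1-\alpha}\sech^2v\,\dd v$, and put $b_d=b(\log d)$, where
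\begin{equation}\label{eq:b}
b(L)=\begin{cases}\log(2eL/\pi),&\alpha=1,\\[2pt] \dfrac{\alpha}{\alpha-1}\,J^{\beta}\,(L/2)^{1-\beta},&1<\alpha<2.\end{cases}
\end{equation}
Note that $b_d>0$ for $d\geq2$. The next proposition is our main result.

\begin{prop}[Largest exceedance probability]\label{prop:main}\rm
Let $\alpha\in[1,2)$, $d\geq2$ and $0<\varepsilon\leq1/4$. Put
$$x=\varepsilon^{-\beta}-b_d,\qquad \eta=(\log d)^{-(2-\alpha)/(4\alpha)}+\varepsilon^{\kappa},$$
where $\kappa=1$ if $\alpha=1$ and $\kappa=1-\beta$ if $\alpha>1$. Then
$$-\frac{A\eta}{(1+|x|)^{1+\alpha}}-A\exp\left(-e^{\sqrt{\log d}}\right)\ \leq\ P_d(\varepsilon)-\Hb(x)\ \leq\ \frac{A\eta}{(1+|x|)^{1+\alpha}}.$$
The lower bound still holds if the supremum defining $P_d(\varepsilon)$ is restricted to stationary, compactly supported indicator kernels and to $w_1=\cdots=w_d$.
\end{prop}

Since $\Hb(x)\sim x^{-\alpha}$ as $x\to\infty$, the error $A\eta(1+|x|)^{-1-\alpha}$ is of smaller order than $\Hb(x)$ in the upper tail. The additional term on the left decays faster than every power of $d$.

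Proposition~\ref{prop:main} describes how much $\ell$ can understate the risk. The next result, which is elementary, shows that $\ell$ never overstates it by much, and that the number of sites plays no role when $\alpha<1$.

\begin{prop}[Dimension-free bounds]\label{prop:free}\rm
Let $\alpha\in(0,2)$. For every kernel, all sites and every $\bw$ with $\ell(\bw)=\varepsilon\leq1/4$, we have $p(\bw)\geq\varepsilon e^{-A\varepsilon}$. If $\alpha<1$, we also have $p(\bw)\leq\varepsilon+A\varepsilon^2$.
\end{prop}

For Cauchy noise, the two propositions and the tail expansion \eqref{eq:landau} below give
\begin{equation}\label{eq:simple}
\varepsilon e^{-A\varepsilon}\ \leq\ p(\bw)\ \leq\ \varepsilon+\varepsilon^2\,\frac{b_d+\log(1/\varepsilon)+A}{(1-\varepsilon b_d)^2},\qquad\varepsilon=\ell(\bw),
\end{equation}
whenever $0<\varepsilon\leq1/4$ and $\varepsilon b_d\leq1/2$. Replacing $\bw$ by $\bw/n$ recovers \eqref{eq:KH}. The following corollary describes what happens when $d$ varies with the level.

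\begin{corol}[Transition in the number of sites]\label{cor:trans}\rm
Let $\alpha\in[1,2)$, let $\varepsilon\to0$, and let $d\geq2$ depend on $\varepsilon$ in any way. Then $P_d(\varepsilon)\sim\Hb(\varepsilon^{-\beta}-b_d)$. Moreover:
\begin{enumerate}
\item[(i)] If $\varepsilon^\beta b_d\to\theta\in[0,1]$, then $P_d(\varepsilon)/\varepsilon\to(1-\theta)^{-\alpha}\in[1,\infty]$.
\item[(ii)] If $\varepsilon^{-\beta}-b_d\to x\in[-\infty,\infty)$, then $P_d(\varepsilon)\to\Hb(x)$. In particular, $P_d(\varepsilon)\to1$ if $\varepsilon^\beta b_d\to\theta\in(1,\infty]$.
\item[(iii)] If $\alpha=1$, $d\geq1/\varepsilon$ and $\varepsilon(\log\log d)^2\to0$, then
$$P_d(\varepsilon)=\varepsilon+\varepsilon^2\log\left(\frac{2e^\gamma\log d}{\pi\varepsilon}\right)+o(\varepsilon^2).$$
\end{enumerate}
\end{corol}

Together with Proposition~\ref{prop:free}, this shows that $p(\bw)/\ell(\bw)\to1$ uniformly over kernels, sites and thresholds with $\ell(\bw)=\varepsilon$ if and only if $\varepsilon^\beta b_d\to0$. For Cauchy noise, if $\log d\sim\{\pi/(2e)\}e^{1/\varepsilon-x}$, an event to which the limit model assigns the vanishing probability $\varepsilon$ can have a true probability that tends to $\Hb(x)$.

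\subsection{Block maxima}

The componentwise maxima of $n$ independent replicates of the process have copula $C^n(\bu^{1/n})$. Define
$$\Delta_{n,d}=\sup_{k,\,\bs_1,\ldots,\bs_d}\ \sup_{\bu\in[0,1]^d}\left|C^n(\bu^{1/n})-C_{\rm EV}(\bu)\right|.$$
Let $\Phi_\alpha$ be the Fr\'echet distribution function, equal to $\exp(-y^{-\alpha})$ for $y>0$ and to zero otherwise.

\begin{corol}[Distance to the extreme-value copula]\label{cor:block}\rm
If $\alpha<1$, then $\Delta_{n,d}\leq A/n$ for all $n$ and $d$. If $\alpha\in[1,2)$, $n\to\infty$ and $d=d_n\geq2$ satisfies $n^{-\beta}b_d\to\theta\in[0,\infty]$, then
$$\Delta_{n,d}\to\sup_{y>0}\{\Phi_\alpha(y)-\Phi_\alpha(y-\theta)\},$$
which equals $1$ for $\theta=\infty$. If $\alpha=1$, $d\geq n$ and $\log\log d=o(n)$, then
$$\Delta_{n,d}\sim\frac{4}{e^2}\,\frac{\log(n\log d)}{n}.$$
\end{corol}

Hence $\Delta_{n,d}\to0$ if and only if $\log\log d=o(n)$ when $\alpha=1$, and if and only if $\log d=o\{n^{1/(\alpha-1)}\}$ when $\alpha>1$.

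\subsection{Special cases}

We first describe the kernels that give the lower bound in Proposition~\ref{prop:main}.

\begin{example}[Binary digit kernels]\label{ex:digit}\rm
Let $k(\bs_j,\bs^*)=1$ if $\bs^*\in[0,1)^q$ and the $j$-th binary digit of the first coordinate of $\bs^*$ is $1$, and let $k(\bs_j,\bs^*)=0$ otherwise. Each jump of the noise in the unit cube then reaches each site independently with probability $1/2$. When $d$ is large, some site receives all the large positive jumps and none of the large negative ones.
\end{example}

\begin{example}[Stationary indicator kernels]\label{ex:stat}\rm
Let $e_1,e_2,\ldots$ be a binary sequence in which each word of length $d$ has limiting frequency $2^{-d}$; almost every sequence of fair coin tosses has this property. Let $h_M$ be the indicator of the union of the cubes $[i,i+1)\times[0,1)^{q-1}$ with $1\leq i\leq M$ and $e_i=1$. Take $k(\bs,\bs^*)=h_M(\bs^*-\bs)$ and $\bs_j=(-j,0,\ldots,0)^\top$. As $M\to\infty$, the copula converges to that of Example~\ref{ex:digit}; see the proof of Proposition~\ref{prop:main}.
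\end{example}

These kernels become more complex as $d$ grows. For kernels of bounded complexity, $d$ disappears from the bounds. Recall that a family of sets \emph{shatters} a finite set if it picks out each of its subsets. We say that $k$ has \emph{complexity at most} $V$ if the family
\begin{equation}\label{eq:VC}
\{(\bs^*,u)\in\R^q\times\R:\ u<a\,k(\bs,\bs^*)\},\qquad a\geq0,\quad\bs\in\R^q,
\end{equation}
shatters no set of more than $V$ points.

\begin{prop}[Kernels of bounded complexity]\label{prop:VC}\rm
Let $\alpha=1$, and let $k$ have complexity at most $V$, where $V\geq2$ is an integer. For any number of sites, in any positions, and every $\bw$ such that $\varepsilon=\ell(\bw)\in(0,1/4]$ and $\varepsilon\log V\leq1/2$,
$$|p(\bw)-\ell(\bw)|\leq A\varepsilon^2\log(V/\varepsilon).$$
Moreover, $\sup_{\bu}|C^n(\bu^{1/n})-C_{\rm EV}(\bu)|\leq A\log(nV)/n$ for all $n\geq1$.
\end{prop}

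If there are only $d$ distinct functions $k(\bs,\cdot)$, the family \eqref{eq:VC} is a union of $d$ chains. It can then shatter $V$ points only if $2^V\leq d(V+1)$, so that $V\leq A\log d$. By Corollary~\ref{cor:block}, the order $\log(nV)/n$ therefore cannot be improved in general.

\begin{example}[Parametric kernels]\rm
A family of sets that is definable in the real field with exponentiation shatters only sets of bounded size, because this structure is o-minimal \citep{Wilkie,Lask}. Write $h=\|\bs-\bs^*\|$. The result applies to \eqref{eq:VC} for the indicator kernel $\bm 1(h<r)$, the powered exponential kernels $\exp\{-(h/r)^{a_1}\}$, their truncations, and the compactly supported kernels $\{1-(h/r)^{a_1}\}_+^{a_2}$, all considered by \citet{KH}. The kernel parameters can be included among the indices of the family. For these kernels, the copula of block maxima is thus within $A_q(\log n)/n$ of its limit for $n\geq2$. The constant $A_q$ depends only on $q$, and not on the parameters, on $d$ or on the sites.
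\end{example}

\section{Concluding Remarks}\label{sec:conc}

We have determined the largest error of the extreme-value approximation to a Cauchy convolution process as a function of the level and the number of sites. The number of sites acts through the shift $b_d$, which grows extremely slowly: it is about $3.2$ for $d=10^6$. For the usual parametric kernels, the error bound does not involve the sites at all.

Some questions remain. We have not made the constant $A$ explicit, and we do not claim that the power of $\log d$ in $\eta$ is optimal. Our proofs use the symmetry of the noise, so they do not cover skewed stable noise. They also do not cover the Cauchy--Gaussian mixture of \citet{KH}.

\appendix
\section{Proofs}

We use three classical facts about univariate stable laws (\citealp[Chapter~2]{Zol}; \citealp[Section~14]{Sato}).
\begin{enumerate}
\item[(F1)] The variable $S$ has a density bounded by $A(1+|x|)^{-1-\alpha}$, and $\Hb(x)\sim x^{-\alpha}$ as $x\to\infty$.
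\item[(F2)] The upper tail of $W([0,1]^q)$ is $t^{-\alpha}\{1+O(t^{-\alpha})\}$ as $t\to\infty$. For $\alpha<1$, the same holds for the sum of the points of a Poisson process with intensity $\alpha y^{-1-\alpha}\dd y$ on $(0,\infty)$.
\item[(F3)] For $\alpha=1$, the density of $S$ is $\pi^{-1}\int_0^\infty e^{-xu}u^{-u}\sin(\pi u)\,\dd u$.
\end{enumerate}
Integrating (F3) in $x$ and using $u^{-u}\sin(\pi u)/(\pi u)=1-u\log u+O\{u^2(1+\log^2u)\}$, we obtain, for $\alpha=1$,
\begin{equation}\label{eq:landau}
\Hb(x)=\frac1x+\frac{\log x+\gamma-1}{x^2}+O\left(\frac{\log^2x}{x^3}\right),\qquad x\geq2.
\end{equation}

Let $\mu$ be a probability measure on $\R^q$, and let $f_1,\ldots,f_d$ be measurable functions with values in $[0,1]$. Take three independent sequences: the arrival times $\Gamma_i$ of a unit rate Poisson process, independent fair signs $\sigma_i$, and independent points $\bs_i^*$ with law $\mu$. With $y_i=\sigma_i(2/\Gamma_i)^\beta$, the pairs $(y_i,\bs_i^*)$ form a Poisson process with intensity $\alpha|y|^{-1-\alpha}\dd y\,\mu(\dd\bs^*)$. The series
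\begin{equation}\label{eq:series}
X_j=\sum_{i\geq1}y_if_j(\bs_i^*),\qquad j=1,\ldots,d,
\end{equation}
converge almost surely. Their joint characteristic function is $\exp(-\omega\int|\sum_j\theta_jf_j|^\alpha\dd\mu)$, where $\omega$ is the constant for which $\int h\,\dd W$ has characteristic function $\exp(-\omega\int|\theta h|^\alpha)$ \citep[Chapter~3]{ST}.

\begin{lemma}[Reduction to a common envelope]\label{lem:red}\rm
Let $\ell(\bw)=\varepsilon\in(0,1/4]$. There exist $\mu$, functions $f_j$ with $\max_jf_j=1$ $\mu$-almost everywhere, and $t>0$ such that
$$p(\bw)=\Pr(\max_jX_j>t),\qquad e^{-A\varepsilon}\leq t^{-\alpha}/\varepsilon\leq e^{A\varepsilon}.$$
If $\alpha\geq1$, then also $|t-\varepsilon^{-\beta}|\leq A\varepsilon^\kappa$.
\end{lemma}

\noindent\emph{Proof:} For $0<w\leq1/4$, define $v(w)$ by $\Pr\{W([0,1]^q)>v(w)^{-\beta}\}=w$, and let $v(0)=0$. By (F2) and continuity, $e^{-Aw}\leq v(w)/w\leq e^{Aw}$. For $\alpha=1$, we have $v(w)=\tan(\pi w)/\pi$, which gives the better bounds $1\leq v(w)/w\leq e^{Aw^2}$.

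Put $v_j=v(w_j)$, noting that $w_j\leq\varepsilon$. The variable $\int\zeta_j^\beta\dd W$ is a positive multiple of $Z(\bs_j)$ and has the law of $W([0,1]^q)$. Hence
\begin{equation}\label{eq:pv}
p(\bw)=\Pr\left\{\max_j\int(v_j\zeta_j)^\beta\,\dd W>1\right\}.
\end{equation}
Let $F=\max_jv_j\zeta_j$ and $\Lambda=\int F=\ell(v_1,\ldots,v_d)$. Let $\mu$ have density $F/\Lambda$, and put $f_j=(v_j\zeta_j/F)^\beta$ on $\{F>0\}$. The integrals in \eqref{eq:pv} have the same joint characteristic function as the variables $\Lambda^\beta X_j$, so we can take $t=\Lambda^{-\beta}$. Since $\ell$ is monotone and homogeneous, $e^{-A\varepsilon}\leq\Lambda/\varepsilon\leq e^{A\varepsilon}$, and $1\leq\Lambda/\varepsilon\leq e^{A\varepsilon^2}$ if $\alpha=1$. The bounds on $t$ follow. \hfill$\Box$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:free}:} Assume $\varepsilon>0$, apply Lemma~\ref{lem:red}, and let $r=2^{-\beta}t$. Let $X_j'$ be the contribution to $X_j$ of the points with $|y_i|\leq r$. It is symmetric and independent of the remaining points, whose number is Poisson with mean $4t^{-\alpha}$. Let $j(\bs^*)$ be the first index with $f_j(\bs^*)=1$. If there is exactly one remaining point $(y,\bs^*)$, then $X_{j(\bs^*)}=y+X'_{j(\bs^*)}$. Therefore,
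$$p(\bw)\geq e^{-4t^{-\alpha}}\int\E\left[\max\{t-X'_{j(\bs^*)},r\}^{-\alpha}\right]\mu(\dd\bs^*).$$
For $z\geq0$, we have $\max(t-z,r)^{-\alpha}+(t+z)^{-\alpha}\geq2t^{-\alpha}$. This follows from convexity if $t-z\geq r$, and from $r^{-\alpha}=2t^{-\alpha}$ otherwise. By symmetry, $p(\bw)\geq t^{-\alpha}e^{-4t^{-\alpha}}\geq\varepsilon e^{-A\varepsilon}$.

If $\alpha<1$, then $\max_jX_j$ is at most the sum of the positive $y_i$. By (F2), $p(\bw)\leq t^{-\alpha}+At^{-2\alpha}\leq\varepsilon+A\varepsilon^2$. \hfill$\Box$

\medskip
In the next three lemmas, $\alpha\in[1,2)$, so that $1/2<\beta\leq1$. For $u>0$, put
$$B(u)=\begin{cases}\log(u/2)+1-\gamma,&\alpha=1,\\ (u/2)^{1-\beta}/(1-\beta),&\alpha>1,\end{cases}\qquad c(u)=B'(u)=2^{\beta-1}u^{-\beta}.$$
Write $c_i=c(i)$, $a_i=c(\Gamma_i)$ and $g_{ij}=2f_j(\bs_i^*)-1\in[-1,1]$. Then $y_i=2\sigma_ia_i$ and $X_j=\sum_i\sigma_i(1+g_{ij})a_i$.

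Let $T(u)=\sum_{\Gamma_i\leq u}(1+\sigma_i)a_i$ be the sum of the points $y_i\geq(2/u)^\beta$. For $\alpha>1$, $B(u)$ is the mean of $T(u)$. For $\alpha=1$ and $u\geq2$, $\log(u/2)$ is the mean contribution of the points in $[2/u,1]$. By the L\'evy--It\^o decomposition, $T(u)-B(u)$ converges almost surely as $u\to\infty$. The limit has the Laplace transform \eqref{eq:S}, because
\begin{align*}
\int_0^\infty\{e^{-\lambda y}-1+\lambda y\bm 1(y\leq1)\}y^{-2}\,\dd y&=\lambda\log\lambda+(\gamma-1)\lambda,\\
\int_0^\infty(e^{-\lambda y}-1+\lambda y)\,\alpha y^{-1-\alpha}\,\dd y&=-\Gamma(1-\alpha)\lambda^\alpha,\qquad1<\alpha<2.
\end{align*}
From now on, $S$ denotes this limit. The remainder $S-T(u)+B(u)$ is independent of $T(u)$, and has mean zero and variance at most $Au^{1-2\beta}$.

Fix an integer $m\geq30$. Let $\GG$ be the $\sigma$-field generated by $(\Gamma_i,\sigma_i,\bs_i^*)$, $i>m$, and put
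$$\delta=m^{1/2-\beta}\leq1,\qquad T_m=\sum_{i\leq m}(1+\sigma_i)a_i,\qquad Y_j=\sum_{i>m}\sigma_ig_{ij}c_i.$$
For random variables, $\|\cdot\|$ denotes the $L^{12}$ norm. The constants below do not depend on $m$.

\begin{lemma}[Coupling]\label{lem:couple}\rm
There are $\GG$-measurable variables $R$ and $\EE$, with $\|R\|+\|\EE\|\leq A\delta$, such that $S=T_m-B(m)+R$ and, for every $j$,
\begin{align}
X_j&\leq S+B(m)+Y_j+\EE,\label{eq:up}\\
X_j&\geq S+B(m)+Y_j-\EE\quad\text{if $\sigma_ig_{ij}=1$ for all $i\leq m$.}\label{eq:low}
\end{align}
\end{lemma}

\noindent\emph{Proof:} We have $|z^\beta-1|\leq|z-1|$ for $z>0$. For $i>30$, the Cauchy--Schwarz inequality thus gives
$$\|a_i-c_i\|\leq c_i\,\|i/\Gamma_i-1\|\leq c_i\,\|\Gamma_i-i\|_{L^{24}}\,\|1/\Gamma_i\|_{L^{24}}\leq Ai^{-\beta-1/2}.$$
Hence $U=\sum_{i>m}|a_i-c_i|$ satisfies $\|U\|\leq A\delta$. By Khintchine's inequality, $Y_0=\sum_{i>m}\sigma_ic_i$ also satisfies $\|Y_0\|\leq A\delta$.

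Since $\beta>1/2$, the law of the iterated logarithm shows that $B(\Gamma_M)-B(M)\to0$ almost surely as $M\to\infty$. Thus $S=\lim_M\{T(\Gamma_M)-B(M)\}$, and
$$R:=S-T_m+B(m)=\sum_{i>m}(1+\sigma_i)(a_i-c_i)+Y_0+\sum_{i>m}\left\{c_i-\int_{i-1}^ic(u)\,\dd u\right\}.$$
The last sum lies in $[-c_m,0]$, and $c_m\leq\delta$. So $R$ is $\GG$-measurable and $\|R\|\leq A\delta$. Next,
$$X_j=\sum_{i\leq m}(\sigma_i+\sigma_ig_{ij})a_i+\sum_{i>m}\sigma_i(1+g_{ij})(a_i-c_i)+Y_0+Y_j.$$
The first sum is at most $T_m=S+B(m)-R$, with equality under the condition in \eqref{eq:low}. It remains to take $\EE=|R|+2U+|Y_0|$. \hfill$\Box$

\begin{lemma}[Perturbations that do not involve the largest jumps]\label{lem:smooth}\rm
For every $\GG$-measurable variable $D$ and every $x\in\R$,
$$|\Pr(S+D>x)-\Hb(x)|\leq\frac{A(\delta+\|D\|)(1+\|D\|)^3}{(1+|x|)^{1+\alpha}}.$$
\end{lemma}

\noindent\emph{Proof:} The variable $S-T(m)+B(m)$ is independent of $T(m)$, and by Chebyshev's inequality it lies in $[-A\delta,A\delta]$ with probability at least $1/2$. For $z\in\R$ and $h\geq0$, it follows that
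\begin{equation}\label{eq:local}
\Pr\{|T(m)-B(m)-z|\leq h\}\leq2\Pr(|S-z|\leq h+A\delta)\leq\frac{A(\delta+h)(1+h)^3}{(1+|z|)^{1+\alpha}}.
\end{equation}
The last step uses (F1), the inequality $1+|z|\leq(1+|y|)(1+|y-z|)$, and $1+\alpha\leq3$.

We now transfer \eqref{eq:local} from $T(m)$ to $T_m$. Let $\rho=(\Gamma_{m+1}/m)^\beta$. Given $\GG$, the times $\Gamma_1,\ldots,\Gamma_m$ are uniform order statistics on $(0,\Gamma_{m+1})$. So $\rho T_m$ is conditionally a sum of a binomial$(m,1/2)$ number of independent copies of $2c(\xi)$, where $\xi$ is uniform on $(0,m)$. The variable $T(m)$ is a sum of a Poisson$(m/2)$ number of such copies. If $\pi_u$ denotes the Poisson$(u)$ mass function, Stirling's formula gives
$$\binom ml2^{-m}=\frac{\pi_{m/2}(l)\,\pi_{m/2}(m-l)}{\pi_m(m)}\leq A\,\pi_{m/2}(l),\qquad0\leq l\leq m.$$
Therefore $\Pr(\rho T_m\in\cdot\mid\GG)\leq A\Pr\{T(m)\in\cdot\}$.

The quantity to be bounded is at most $\Pr(|S-x|\leq|D|)$. By Lemma~\ref{lem:couple}, this event can be written as
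$$|\rho T_m-B(m)-z|\leq\rho|D|,\qquad z=\rho(x-R)+(\rho-1)B(m),$$
where $z$ and $\rho|D|$ are $\GG$-measurable. Solving for $x$, we find that $1+|x|\leq(1+|z|)Q$, with
$$Q=1+\rho^{-1}+|R|+|1-\rho^{-1}|B(m).$$
As in the proof of Lemma~\ref{lem:couple}, $\|1-\rho^{-1}\|\leq Am^{-1/2}$. Also $0<B(m)\leq Am^{1/2}$, so $\|Q\|\leq A$, and clearly $\|\rho\|\leq A$. Conditioning on $\GG$ and using \eqref{eq:local}, we get
$$\Pr(|S-x|\leq|D|)\leq\frac{A\,\E\{(\delta+|D|)(1+|D|)^3(1+\rho)^4Q^3\}}{(1+|x|)^{1+\alpha}}.$$
The expectation involves a product of eleven factors, and H\"older's inequality completes the proof. \hfill$\Box$

\medskip
The constants in \eqref{eq:b} come from the following computation.

\begin{lemma}[The random sign series]\label{lem:sign}\rm
Let $K(\lambda)=\sum_{i>m}\log\cosh(\lambda c_i)$. For $L>0$, take $\lambda=\lambda(L)=2^{1-\beta}(L/J)^\beta=1/b'(L)$, and let $I=\lambda K'(\lambda)-K(\lambda)$. Then
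\begin{gather}
L-m-1\leq I\leq L,\qquad|K'(\lambda)-b(L)+B(m)|\leq c_m+m/\lambda,\label{eq:K}\\
\Pr\left\{\sum_{i>m}\sigma_ic_i\geq K'(\lambda)-\frac{2\sqrt{2L}}\lambda\right\}\geq\frac34\exp\left(-L-2\sqrt{2L}\right).\label{eq:tilt}
\end{gather}
\end{lemma}

\noindent\emph{Proof:} Let $\psi(v)=v\tanh v-\log\cosh v$, so that $I=\sum_{i>m}\psi(\lambda c_i)$. We have $\psi'(v)=v\sech^2v$, and $\psi$ increases from $0$ to $\log2$ on $[0,\infty)$. The set $\{u>0:\lambda c(u)>v\}$ has length $(L/J)v^{-\alpha}$. Hence
$$\int_0^\infty\psi\{\lambda c(u)\}\,\dd u=\frac LJ\int_0^\infty\psi'(v)v^{-\alpha}\,\dd v=L.$$
The integrand on the left is decreasing and less than $1$, which gives the bounds on $I$.

Similarly, $K'(\lambda)=\sum_{i>m}c_i\tanh(\lambda c_i)$ differs by at most $c_m$ from $\int_m^\infty c\tanh(\lambda c)\,\dd u$. We claim that
\begin{equation}\label{eq:int}
\int_m^\infty c\tanh(\lambda c)\,\dd u=b(L)-B(m)+\int_0^mc\,\{1-\tanh(\lambda c)\}\,\dd u.
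\end{equation}
For $\alpha>1$, we have $B(m)=\int_0^mc\,\dd u$. The substitution $v=\lambda c(u)$ and an integration by parts give
$$\int_0^\infty c\tanh(\lambda c)\,\dd u=\frac{\alpha L}{\lambda J}\int_0^\infty v^{-\alpha}\tanh v\,\dd v=\frac{\alpha L}{(\alpha-1)\lambda}=b(L),$$
which proves \eqref{eq:int}. For $\alpha=1$, we have $J=1$, $\lambda=L$ and $c(u)=1/u$. We use the classical integral $\int_0^\infty\log v\,\sech^2v\,\dd v=\log(\pi/4)-\gamma$ \citep[Section~4.371]{GR}. After the same substitution and an integration by parts, the left side of \eqref{eq:int} becomes
$$\int_0^{L/m}\frac{\tanh v}v\,\dd v=\log\frac{4e^\gamma L}{\pi m}+\int_{L/m}^\infty\frac{1-\tanh v}v\,\dd v.$$
The logarithm equals $b(L)-B(m)$, and the last integral equals the last integral in \eqref{eq:int}. This proves the claim. Since $0\leq v(1-\tanh v)\leq1$, the last term of \eqref{eq:int} lies in $[0,m/\lambda]$, and \eqref{eq:K} follows.

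Finally, $\psi(v)\geq\frac12v^2\sech^2v$, so $\lambda^2K''(\lambda)\leq2I\leq2L$. Under the probability measure with density $\exp\{\lambda Y_0-K(\lambda)\}$, the series $Y_0=\sum_{i>m}\sigma_ic_i$ has mean $K'(\lambda)$ and variance $K''(\lambda)$. The event $|Y_0-K'(\lambda)|\leq2\sqrt{2L}/\lambda$ thus has probability at least $3/4$ under that measure. On this event the density is at most $\exp(I+2\sqrt{2L})$, which gives \eqref{eq:tilt}. \hfill$\Box$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:main}:} Let $N=\log d$ and $m=30+\lceil\sqrt N\rceil$. Then $N\leq m^2\leq AN$ and $\delta+\varepsilon^\kappa\leq\eta\leq A$. For $N/2\leq L\leq N$, we have
\begin{equation}\label{eq:small}
c_m+m/\lambda(L)\leq\delta+Am^{1-2\beta}\leq A\delta.
\end{equation}

\emph{Upper bound.} Fix a kernel, sites and $\bw$ with $\ell(\bw)=\varepsilon$, and apply Lemma~\ref{lem:red}. Use Lemma~\ref{lem:sign} with $L=N$. Conditionally on the points $\bs_i^*$, the mean of $e^{\lambda Y_j}$ is $\prod_{i>m}\cosh(\lambda g_{ij}c_i)\leq e^{K(\lambda)}$. Markov's inequality and a union bound give
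$$\Pr\left\{\max_{1\leq j\leq d}Y_j>\frac{K(\lambda)+N+z}\lambda\right\}\leq e^{-z},\qquad z\geq0.$$
By \eqref{eq:K} and \eqref{eq:small},
$$\frac{K(\lambda)+N}\lambda=K'(\lambda)+\frac{N-I}\lambda\leq b_d-B(m)+A\delta.$$
Hence the $\GG$-measurable variable $D=\EE+\{\max_{1\leq j\leq d}Y_j-b_d+B(m)\}_+$ satisfies $\|D\|\leq A\delta$. By \eqref{eq:up}, $\max_jX_j\leq S+b_d+D$, and so
$$p(\bw)\leq\Pr(S+D+\varepsilon^{-\beta}-t>x).$$
Since $\|D+\varepsilon^{-\beta}-t\|\leq A\eta$, Lemma~\ref{lem:smooth} gives the upper bound.

\emph{Lower bound.} For bounded $d$, the lower bound holds trivially once $A$ is large enough. We may therefore assume that $L:=N-5m\geq N/2$.

Take the kernel of Example~\ref{ex:digit}, let $f_j=k(\bs_j,\cdot)$, and let $\mu$ be uniform on $[0,1)^q$. Then $\zeta_j=2f_j$, and the choice $w_j=w_0:=\varepsilon/\{2(1-2^{-d})\}\in[\varepsilon/2,\varepsilon]$ gives $\ell(\bw)=\varepsilon$. By \eqref{eq:pv} and the bounds on $v$ in the proof of Lemma~\ref{lem:red},
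$$p(\bw)=\Pr(\max_jX_j>t),\qquad t=\{2v(w_0)\}^{-\beta}\leq\varepsilon^{-\beta}+A\varepsilon^\kappa.$$
For this kernel, the $g_{ij}$ are independent fair signs, independent of the $\sigma_i$. So the products $\sigma_ig_{ij}$, $i\geq1$, $1\leq j\leq d$, are independent fair signs as well.

With $\lambda=\lambda(L)$, call $j$ \emph{good} if $\sigma_ig_{ij}=1$ for all $i\leq m$ and $Y_j\geq K'(\lambda)-2\sqrt{2L}/\lambda$. These $d$ events are independent. By \eqref{eq:tilt} and $2\sqrt{2L}\leq3m$, each has probability at least
$$\tfrac34\,2^{-m}e^{-L-3m}\geq e^{-L-4m}=e^m/d.$$
The probability that no index is good is thus at most $\exp(-e^m)\leq\exp(-e^{\sqrt N})$.

Since $b$ is concave, $b_d-b(L)\leq5m/\lambda$. By \eqref{eq:K} and \eqref{eq:small}, a good index satisfies $Y_j\geq b_d-B(m)-A\delta$, and \eqref{eq:low} then gives $X_j\geq S+b_d-\EE-A\delta$. Consequently,
$$p(\bw)\geq\Pr(S-\EE-A\eta>x)-\exp(-e^{\sqrt N}).$$
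Lemma~\ref{lem:smooth} now gives the lower bound.

\emph{Stationary kernels.} In Example~\ref{ex:stat}, the vector $\{k(\bs_j,\cdot)\}_{j=1}^d$ equals $(e_{i+1},\ldots,e_{i+d})$ on the cube $[i,i+1)\times[0,1)^{q-1}$ for $0\leq i\leq M-d$. It vanishes outside these cubes and at most $2d$ others. So the volume on which it equals a given nonzero binary vector is $M2^{-d}+o(M)$. By characteristic functions, $M^{-\beta}\{Z(\bs_j)\}_{j=1}^d$ converges in law to the vector of Example~\ref{ex:digit}. The limit has continuous margins, so the copulas converge uniformly. Also $\ell(1,\ldots,1)\to2(1-2^{-d})$. With $w_j=\varepsilon/\ell(1,\ldots,1)$, the probability $p(\bw)$ therefore converges to the one that we have just bounded from below. \hfill$\Box$

\medskip\noindent\emph{Proof of \eqref{eq:simple}:} The lower bound is Proposition~\ref{prop:free}. For $x=(1-\varepsilon b_d)/\varepsilon\in[2,1/\varepsilon]$, Proposition~\ref{prop:main} and \eqref{eq:landau} give $p(\bw)\leq1/x+\{\log(1/\varepsilon)+A\}/x^2$. It remains to note that $1/x=\varepsilon+\varepsilon^2b_d/(1-\varepsilon b_d)$. \hfill$\Box$

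\medskip\noindent\emph{Proof of Corollary~\ref{cor:trans}:} Let $x=\varepsilon^{-\beta}-b_d$. By (F1), $\Hb(x)\geq(1+|x|)^{-\alpha}/A$. Moreover, $\eta/(1+|x|)\to0$: along a subsequence with bounded $d$ we have $x\to\infty$, and along a subsequence with $d\to\infty$ we have $\eta\to0$. Thus $\eta(1+|x|)^{-1-\alpha}=o\{\Hb(x)\}$, and $\limsup P_d(\varepsilon)/\Hb(x)\leq1$.

For the lower limit, there are two cases. If $d\geq1/\varepsilon$, then $\exp(-e^{\sqrt{\log d}})=o(\varepsilon^2)$, while $\Hb(x)\geq\Hb(\varepsilon^{-\beta})\sim\varepsilon$, and Proposition~\ref{prop:main} applies. If $d<1/\varepsilon$, then $b_d=o(\varepsilon^{-\beta})$ and $\Hb(x)\sim\varepsilon$, and Proposition~\ref{prop:free} applies. Hence $P_d(\varepsilon)\sim\Hb(x)$. Parts (i) and (ii) follow from (F1) and the monotonicity and continuity of $\Hb$.

In (iii), we have $\eta\to0$ and $\varepsilon b_d^2\to0$. Proposition~\ref{prop:main} and \eqref{eq:landau} give
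$$P_d(\varepsilon)=\Hb(x)+o(\varepsilon^2)=\varepsilon+\varepsilon^2\{b_d+\log(1/\varepsilon)+\gamma-1\}+o(\varepsilon^2),$$
which is the stated expansion. \hfill$\Box$

\medskip\noindent\emph{Proof of Corollary~\ref{cor:block}:} For $\bu\in(0,1]^d$, let $\bw=1-\bu^{1/n}$ and $z_0=\ell(-\log\bu)$. Since $-\log u_j\leq z_0$ and $(1-e^{-z})/z$ is decreasing, we have $1-e^{-z_0/n}\leq\ell(\bw)\leq z_0/n$. Thus
$$\{1-\ell(\bw)\}_+^n\leq C_{\rm EV}(\bu)\leq e^{-n\ell(\bw)},\qquad C^n(\bu^{1/n})=\{1-p(\bw)\}^n.$$
As $0\leq e^{-nz}-(1-z)_+^n\leq1/n$ for $z\geq0$, the difference $C_{\rm EV}(\bu)-C^n(\bu^{1/n})$ is within $2/n$ of $e^{-n\ell(\bw)}-e^{-np(\bw)}$.

If $\ell(\bw)>1/4$, then $p(\bw)\geq p[\bw/\{4\ell(\bw)\}]\geq1/A$ by Proposition~\ref{prop:free}, so both exponentials are at most $A/n$. If $\ell(\bw)=\varepsilon\leq1/4$, the same proposition gives $e^{-np(\bw)}-e^{-n\varepsilon}\leq An\varepsilon^2e^{-n\varepsilon/A}\leq A/n$. Therefore,
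\begin{equation}\label{eq:dist}
\sup_{\bu}|C^n(\bu^{1/n})-C_{\rm EV}(\bu)|=\sup_{0<\ell(\bw)\leq1/4}\{e^{-n\ell(\bw)}-e^{-np(\bw)}\}+O(1/n),
\end{equation}
with an implied constant that depends only on $\alpha$. Taking the supremum over kernels and sites yields
\begin{equation}\label{eq:Delta}
\Delta_{n,d}=\sup_{0<z\leq n/4}\{e^{-z}-e^{-nP_d(z/n)}\}+O(1/n).
\end{equation}
The expression in braces is at most $e^{-z}\{nP_d(z/n)-z\}_+$. For $\alpha<1$, this is at most $Az^2e^{-z}/n\leq A/n$.

Now let $\alpha\geq1$ and put $z=y^{-\alpha}$. By Corollary~\ref{cor:trans}, $\exp\{-nP_d(y^{-\alpha}/n)\}\to\Phi_\alpha(y-\theta)$ for every $y>0$. This proves the stated limit when $\theta=\infty$. Rescaling $\bw$ shows that $P_d$ is nondecreasing. For $\theta<\infty$, we thus have monotone functions with values in $[0,1]$ that converge pointwise to a continuous distribution function. The convergence is then uniform, and the limit follows from \eqref{eq:Delta}.

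For the last assertion, let $r_n=\log(n\log d)/n$, so that $r_n\to0$ and $nr_n\to\infty$. The values $z>r_n^{-1/2}$ contribute $o(r_n)$ to \eqref{eq:Delta}. For $z\leq r_n^{-1/2}$, we have $zb_d/n\to0$ uniformly, and \eqref{eq:simple} gives
$$e^{-z}\{nP_d(z/n)-z\}_+\leq\{1+o(1)\}\,z^2e^{-z}\left(r_n+\frac{|\log z|+A}n\right)\leq\{4e^{-2}+o(1)\}\,r_n.$$
At $z=2$, apply Proposition~\ref{prop:main} and \eqref{eq:landau} with $x=n/2-b_d$. Since $d\geq n$,
$$nP_d(2/n)=\frac nx+\frac{n\log x}{x^2}+O(1/n)=2+\{4+o(1)\}\,r_n.$$
This gives the matching lower bound in \eqref{eq:Delta}. \hfill$\Box$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:VC}:} In Lemma~\ref{lem:red}, each $f_j$ is a nonnegative multiple of $k(\bs_j,\cdot)/F$ on $\{F>0\}$. The bijection $(\bs^*,u)\mapsto(\bs^*,uF(\bs^*))$ of $\{F>0\}\times\R$ shows that the subgraphs of the $f_j$ shatter no set of more than $V$ points. By \citet[Theorem~2.6.7]{VW}, for every probability measure $\nu$ on $\{F>0\}$ and $0<r<1$, the functions $f_j$ can be covered by $(A/r)^{AV}$ balls of radius $r$ in $L^2(\nu)$.

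Take $m=30+V$ and condition on the points $\bs_i^*$. Let $\tau^2=\sum_{i>m}c_i^2\leq1/m$, and let $\nu$ put mass $c_i^2/\tau^2$ at $\bs_i^*$ for $i>m$. The process $f\mapsto\sum_{i>m}\sigma_ic_if(\bs_i^*)$ is sub-Gaussian for the metric $\tau\|\cdot\|_{L^2(\nu)}$. Dudley's entropy bound for the sub-Gaussian Orlicz norm \citep[Corollary~2.2.5]{VW} gives, conditionally and hence unconditionally,
$$\Big\|\max_{1\leq j\leq d}|Y_j|\Big\|\leq A\tau\int_0^1\sqrt{V\log(A/r)}\,\dd r\leq A.$$
Since $|B(m)-\log V|\leq A$, inequality \eqref{eq:up} yields $\max_jX_j\leq S+\log V+D$, where $D$ is $\GG$-measurable and $\|D\|\leq A$. Let $x=1/\varepsilon-\log V\in[1/(2\varepsilon),1/\varepsilon]$. By Lemmas~\ref{lem:red} and~\ref{lem:smooth} and by \eqref{eq:landau},
$$p(\bw)\leq\Hb(x)+Ax^{-2}\leq\varepsilon+A\varepsilon^2\log(V/\varepsilon).$$
Together with Proposition~\ref{prop:free}, this proves the first assertion.

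For the second, use \eqref{eq:dist} and put $z=n\ell(\bw)$. If $\ell(\bw)\log V\leq1/2$, the expression in braces is at most $Az^2e^{-z}\log(nV/z)/n\leq A\log(nV)/n$. Otherwise, it is at most $e^{-z}\leq1/z\leq2(\log V)/n$. \hfill$\Box$

\end{document}
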